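\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

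\title{Fractional multiplicities of Lyapunov exponents\\ for matrices with noncommuting entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of i.i.d.\ random $d\times d$ matrices has $d$ Lyapunov exponents, counted with integer multiplicities. We ask what replaces this fact when the entries are bounded operators in a tracial algebra and each matrix uses a new tensor factor. The multiplicities can then be fractional, but they remain quantized. The total multiplicity above any level lies in an explicit set $\Sigma_d$, which consists of two discrete series and the solutions $t>0$ of $t+1/t\le d$. Conversely, every finite real spectrum whose cumulative multiplicities are rational points of $\Sigma_d$ occurs, with finite-dimensional entries. This determines the closure of the set of spectra of invertible matrices. We also compute the spectrum for the Heisenberg spin chain, where every point of $\Sigma_2$ appears.
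\end{abstract}

\section{Introduction}\label{sec_intro}
The singular values of a long product of i.i.d.\ random $d\times d$ matrices grow at deterministic exponential rates $\gamma_1\ge\dots\ge\gamma_d$, the \emph{Lyapunov exponents}~\cite{FK60,Kingman}. Sutter, Fawzi and Renner~\cite[Section~5.1]{SFR} linked $\gamma_1$ to entropy accumulation by viewing the product as a sequential quantum process. A memory $R=\C^d$ meets registers $A_1,A_2,\dots$ one after the other, and $A_i$ records which matrix was applied in step $i$. For a uniform choice among finitely many matrices $L(\omega)$, one step is described by the operator
\begin{align}\label{eq_classical}
L=\sum_\omega L(\omega)\otimes|\omega\rangle\langle\omega|\qquad\text{on }R\otimes A\,.
\end{align}
These registers are classical, whereas entropy accumulation allows quantum ones. We therefore ask: \emph{which Lyapunov spectra occur if $L$ is an arbitrary operator on $R\otimes A$?}

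To make this precise, let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\tau$. The main example is the algebra $M_a$ of $a\times a$ matrices with its normalized trace. Let $L\in M_d\otimes\cA$, so that $L$ is a $d\times d$ matrix with bounded entries in $\cA$, and put
\begin{align}
G_n:=L^{(1)}L^{(2)}\cdots L^{(n)}\in M_d\otimes\cA^{\otimes n}\,,
\end{align}
where $L^{(i)}$ acts on $R$ and the $i$-th tensor factor. In other words, $G_n$ is a matrix product operator of bond dimension $d$ with open ends. We count singular values with the trace $\Tr:=\tr\otimes\tau^{\otimes n}$, which has total mass $d$. In decreasing order they form a function $\sigma_t(G_n)$ of a real index $t\in(0,d)$. The \emph{Lyapunov spectrum} of $L$ is the non-increasing function
\begin{align}\label{eq_def}
\gamma(t):=\lim_{n\to\infty}\frac1n\log\sigma_t(G_n)\in[-\infty,\infty)\,.
\end{align}
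The limit exists for all but countably many $t$ (see Appendix~\ref{app_limit}), and we take the right-continuous version. The values of $\gamma$ are the \emph{exponents}, and the \emph{multiplicity} of an exponent is the length of the interval on which it is attained.

If $\cA=L^\infty(\Omega)$, then $L$ is a bounded random matrix and $\gamma=\gamma_k$ on $(k-1,k)$. So in the commutative case $\gamma$ changes only at integers. Multiplicative ergodic theorems for von Neumann algebras~\cite{HS,BHL} give the existence of limits such as~\eqref{eq_def}, but in their generality the multiplicities are unrestricted. Tensor independence leads to a behavior between these two extremes.

\paragraph{Result.} For $d\ge2$ let $\kappa_0:=0$ and $\kappa_{k+1}:=1/(d-\kappa_k)$. This sequence increases to $\kappa_\infty=\frac12(d-\sqrt{d^2-4})$. Define
\begin{align}\label{eq_Sigma}
\Sigma_d:=\{\kappa_k:k\ge0\}\ \cup\ [\kappa_\infty,d-\kappa_\infty]\ \cup\ \{d-\kappa_k:k\ge0\}\,.
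\end{align}
The first two cases are
\begin{align*}
\Sigma_2&=\big\{0,\tfrac12,\tfrac23,\tfrac34,\dots\big\}\cup\{1\}\cup\big\{\dots,\tfrac54,\tfrac43,\tfrac32,2\big\}\,,\\
\Sigma_3&=\big\{0,\tfrac13,\tfrac38,\tfrac8{21},\dots\big\}\cup\big[\tfrac{3-\sqrt5}2,\tfrac{3+\sqrt5}2\big]\cup\big\{\dots,\tfrac{55}{21},\tfrac{21}8,\tfrac83,3\big\}\,.
\end{align*}
We prove that $\Sigma_d$ takes over the role of the integers. For every $\cA$ and every $L$, the function $\gamma$ is locally constant outside $\Sigma_d$ (Theorem~\ref{thm_rigid}). Conversely, every real non-increasing step function with finitely many jumps, all at rational points of $\Sigma_d$, is exactly the spectrum of an invertible $L\in M_d\otimes M_a$ for some $a$ (Theorem~\ref{thm_real}). Thus a $2\times2$ matrix can have any finite number of distinct exponents. Its largest exponent can have multiplicity $\frac12$ or $\frac23$, but not $\frac13$ or $\frac35$.

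The two theorems classify the finite real spectra for $d=2$, and they determine the $L^1$-closure of the spectra of invertible matrices for every $d\ge2$. For $d\ge3$ we do not decide whether a single $L$ can have a jump at an irrational point or a continuum of exponents.

\paragraph{A solvable example.} One qubit per register is enough to see all of $\Sigma_2$. Let $S$ be the flip on $\C^2\otimes\C^2$ and $L=z+S$, so that $G_n$ is the monodromy matrix of the Heisenberg chain. Section~\ref{sec_heis} gives the spectrum in closed form for every complex $z\ne\pm1$. For instance, $L=2+S$ has the two exponents $\frac35\log3+\frac25\log2$ and $\log3-\frac23\log2$, with multiplicities $\frac54$ and $\frac34$.

\paragraph{Structure.} Section~\ref{sec_prelim} collects the tools. Section~\ref{sec_main} states and proves the two main theorems and compares them with earlier work. Section~\ref{sec_examples} treats the Heisenberg chain and a matrix with infinitely many exponents. Section~\ref{sec_entropy} returns to entropy and to the upper bounds of~\cite{SFR}.

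\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
A \emph{register} is a von Neumann algebra with a faithful normal tracial state, always denoted by $\tau$. Operators are extended by the identity to further registers without change of notation. We call operators \emph{independent} if they act on the common memory $R$ and on pairwise different registers. Independent operators need not commute. The partial trace over the memory is $\tr_RX=\sum_iX_{ii}$.

By $\rank X$ we mean the trace $\Tr$ of the support projection of $X$. For matrices this is the usual rank divided by the dimension of the registers' Hilbert space. We identify projections with their ranges and write $P\wedge Q$ for the intersection. Then
\begin{align}\label{eq_proj}
\Tr(P\wedge Q)\ge\Tr P+\Tr Q-d\qquad\text{and}\qquad\rank(XQ)=\Tr Q-\Tr(Q\wedge\ker X)\,.
\end{align}
Tensoring a register with $L^\infty[0,1]$ does not change traces or ranks, and provides subprojections of any prescribed trace. We do this whenever such subprojections are needed.

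\subsection{Singular values and ranks}
For $0\le t<d$ let
\begin{align}
\sigma_t(X):=\inf\{s\ge0:\Tr1_{(s,\infty)}(|X|)\le t\}\qquad\text{and}\qquad\Lambda_t(X):=\int_0^t\log\sigma_s(X)\,\mathrm ds\,,
\end{align}
where the second definition is also used for $t=d$. We need the following facts~\cite[Lemma~2.5 and Theorem~4.2]{FackKosaki}. We have $\sigma_0(X)=\norm X$, $\sigma_t(X^\dagger)=\sigma_t(X)$, and $\sigma_t(YXZ)\le\norm Y\norm Z\sigma_t(X)$. The function $\sigma_t$ is monotone on positive operators. If $\rank Y\le s$, then $\sigma_{t+s}(X+Y)\le\sigma_t(X)$. Finally,
\begin{align}\label{eq_horn}
\Lambda_t(XY)\le\Lambda_t(X)+\Lambda_t(Y)\,,
\end{align}
with equality for $t=d$ by the multiplicativity of the determinant~\cite{FugledeKadison}. Subadditivity allows us to define
\begin{align}\label{eq_Gamma}
\Gamma(t):=\lim_{n\to\infty}\frac1n\Lambda_t(G_n)=\inf_n\frac1n\Lambda_t(G_n)\qquad\text{and}\qquad t_\infty:=\sup\{t:\Gamma(t)>-\infty\}\,.
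\end{align}
By Appendix~\ref{app_limit}, $\Gamma(t)=\int_0^t\gamma$ for $t<t_\infty$ and $\gamma(t)=-\infty$ for $t>t_\infty$. If $L$ is invertible, then $\gamma$ is bounded and $\int_0^d\gamma=\Tr\log|L|$.

We also use one result from invariant theory.
\begin{theorem}[{special case of \cite[Corollary~1.2]{GLS}}]\label{thm_GLS}
Let $a,b$ be positive integers with $b/a\in\Sigma_d$. Then there are $v_1,\dots,v_d\in\C^{b\times a}$ and $u_1,\dots,u_d\in\C^{a\times b}$ such that $\sum_iv_i\otimes u_i$ is invertible.
\end{theorem}

\subsection{The maximal Lyapunov exponent}
Write $\gamma_{\max}:=\lim_{t\downarrow0}\gamma(t)$. The operator $\omega_n:=\tr_RG_nG_n^\dagger\in\cA^{\otimes n}$ replaces the squared Frobenius norm of a random product. It satisfies a version of the Furstenberg--Kesten theorem, proved by the usual blocking argument.

\begin{lemma}\label{lem_FK}
If $L$ is invertible, then $\tau\big|\frac1{2n}\log\omega_n-\gamma_{\max}\big|\to0$.
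\end{lemma}
\begin{proof}
Every $X\ge0$ satisfies $X\le d\,1_R\otimes\tr_RX$ by the Cauchy--Schwarz inequality. Hence $d\omega_{n+k}\le d\omega_n\otimes d\omega_k$, and $\frac1{2n}\tau\log(d\omega_n)$ converges to its infimum $g$. Fix $k$ and bound $d\omega_n$ by a tensor product of copies of $d\omega_k$ and one shorter block. The logarithm of this product is a sum of commuting independent variables. By the law of large numbers, and since $k$ is arbitrary, the spectral weight of $\frac1{2n}\log\omega_n$ above $g+\eps$ tends to zero for every $\eps>0$. These operators are uniformly bounded and their means tend to $g$, so they converge to $g$ in $L^1(\tau)$.

The inequality $G_nG_n^\dagger\le d\omega_n$ gives $\gamma_{\max}\le g$. Conversely, $G_nG_n^\dagger\le\sigma_t(G_n)^2+Y$ for some $Y\ge0$ of rank at most $t$. Thus $\omega_n\le d\sigma_t(G_n)^2+\tr_RY$, and the support of $\tr_RY$ has $\tau$-trace at most $dt$. This gives $g\le\gamma(t)$ for almost all $t<1/d$.
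\end{proof}

\section{Main results and proofs}\label{sec_main}
Let $d\ge2$. We call the connected components of $(0,d)\setminus\Sigma_d$ the \emph{forbidden intervals}.

\begin{theorem}\label{thm_rigid}
For every register $\cA$ and every $L\in M_d\otimes\cA$, the Lyapunov spectrum is constant, possibly equal to $-\infty$, on each forbidden interval.
\end{theorem}

\begin{theorem}\label{thm_real}
Let $0=t_0<t_1<\dots<t_m=d$ be rational points of $\Sigma_d$ and let $f_1>\dots>f_m$ be real numbers. Then there are an integer $a$ and an invertible $L\in M_d\otimes M_a$ such that $\gamma=f_j$ on $(t_{j-1},t_j)$ for $j=1,\dots,m$.
\end{theorem}

The proofs are in Sections~\ref{sec_pfRigid} and~\ref{sec_pfReal}.

\begin{corollary}\label{cor_main}
\begin{enumerate}
\item The multiplicity of $\gamma_{\max}$ belongs to $\Sigma_d$ and is at least $1/d$. Every positive rational point of $\Sigma_d$ occurs as this multiplicity.
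\item The closure in $L^1(0,d)$ of the set of spectra of invertible matrices is the set of real non-increasing functions that are constant on each forbidden interval.
\item For $d=2$ there are at most countably many exponents. A real non-increasing function on $(0,2)$ with finitely many values is a Lyapunov spectrum, up to its values at the jumps, if and only if all its jumps lie in $\Sigma_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first and third statements follow from the theorems, because $(0,1/d)$ is forbidden and $\Sigma_2\subset\mathbb Q$. The set in the second statement is closed, and it contains the spectra by Theorem~\ref{thm_rigid}. Any $f$ in this set is bounded, so $\lfloor Nf\rfloor/N$ has finitely many jumps, all in $\Sigma_d$. Since rational points are dense in $\Sigma_d$, we can move these jumps slightly and apply Theorem~\ref{thm_real}.
\end{proof}

\begin{remark}
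The reason for Theorem~\ref{thm_rigid} is as follows. If $\gamma$ drops at $t$, then the expanding subspaces of dimension $t$ of two consecutive long products must fit together, as otherwise growth would be lost at the junction. These subspaces are independent and meet only through the memory. For $t\notin\Sigma_d$, a fixed fraction of one is always orthogonal to the other.
\end{remark}

\subsection{Proof of Theorem~\ref{thm_rigid}}\label{sec_pfRigid}
The following criterion turns a loss of rank into a flat piece of the spectrum. We use it with $k=0$ and $G_0=1$ here, and with $k=1$ in Section~\ref{sec_pfReal}.

\begin{proposition}\label{prop_criterion}
Let $k\ge0$, $0<t<t_\infty$, and $0<\delta\le\min\{t,d-t\}$. Suppose that
\begin{align}\label{eq_loss}
\rank(PG_kQ)\le t-\delta
\end{align}
for all projections $P,Q$ of trace $t$ such that $P,G_k,Q$ are independent. Then $\gamma$ is finite and constant on $(t-\delta/4,t+\delta/4)$.
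\end{proposition}
\begin{proof}
Write $G_{2n+k}=XKY$, where $X,K,Y$ are independent copies of $G_n,G_k,G_n$. Put $\eta:=\delta/4$ and $x(s):=\log\sigma_s(G_n)$, which is finite for $s<t$. Let $\ell$ be a real number with
\begin{align}\label{eq_ell}
0\le\ell\le x(t-\eta)-x(t+\eta)\,.
\end{align}
Choose a projection $P$ of trace $t$ that commutes with $|X|$ and carries its singular values with indices in $(0,t)$. Choose $Q$ in the same way for $|Y^\dagger|$. Then $P,K,Q$ are independent. Let $T_P:=\ee^\ell P+1-P$ and $T_Q:=\ee^\ell Q+1-Q$.

The logarithms of the singular values of $XT_P^{-1}$ are the decreasing rearrangement of $x-\ell\,1_{(0,t)}$. Hence $\Lambda_t(XT_P^{-1})$ is the integral of this function over $(0,t-r)\cup(t,t+r)$ for some $r\ge0$. It follows that
\begin{align}\label{eq_outer}
\Lambda_t(XT_P^{-1})=\Lambda_t(G_n)-t\ell+\int_0^r\big(\ell-x(t-s)+x(t+s)\big)\,\mathrm ds\le\Lambda_t(G_n)-(t-\eta)\ell\,,
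\end{align}
because the integrand is at most $\ell$, and is nonpositive for $s\ge\eta$ by~\eqref{eq_ell}. The same bound holds for $T_Q^{-1}Y$.

The operator $T_PKT_Q$ has norm at most $\ee^{2\ell}\norm K$. It differs from $\ee^{2\ell}PKQ$ by an operator of norm at most $3\ee^\ell\norm K$. By~\eqref{eq_loss}, the latter number bounds all its singular values of index at least $t-\delta$. Therefore
\begin{align}\label{eq_inner}
\Lambda_t(T_PKT_Q)\le(2t-\delta)\ell+t\log(3\norm K)\,.
\end{align}
Applying~\eqref{eq_horn} to $G_{2n+k}=(XT_P^{-1})(T_PKT_Q)(T_Q^{-1}Y)$ and inserting~\eqref{eq_outer} and~\eqref{eq_inner} gives
\begin{align}
\frac\delta2\,\ell\le2\Lambda_t(G_n)-\Lambda_t(G_{2n+k})+t\log(3\norm K)\,.
\end{align}
The right-hand side is $o(n)$ since $\Gamma(t)$ is finite. Hence $x(t-\eta)-x(t+\eta)=o(n)$, which proves the claim.
\end{proof}

For $t>0$ let $r(t)$ be the supremum of $\rank(PQ)$ over all independent projections $P,Q$ of trace at most $t$, on arbitrary registers. Let $\delta(t):=t-r(t)$.

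\begin{lemma}\label{lem_rank}
We have $\delta(t)=t-d$ for $t\ge d$. For $0<t<d$,
\begin{align}\label{eq_reflect}
\delta(t)=\delta(d-t)\qquad\text{and}\qquad\delta(t)\ge t^2\,\delta(1/t)\,.
\end{align}
\end{lemma}
\begin{proof}
The first statement is clear. Let $0<t<d$, $P\in M_d\otimes\cB$, and $Q\in M_d\otimes\cC$. Enlarging the projections does not decrease $\rank(PQ)$, so we may assume that both have trace $t$. By~\eqref{eq_proj},
\begin{align}
t-\rank(PQ)=\Tr\big(Q\wedge(1-P)\big)=(d-t)-\rank\big((1-Q)(1-P)\big)\,,
\end{align}
which shows $\delta(t)=\delta(d-t)$.

For the inequality we make the ranges of $P$ and $Q$ into new registers. Let $H_\cB:=L^2(\cB)$ and $W_\cB:=\ran P\subset R\otimes H_\cB$, and define $H_\cC$ and $W_\cC:=\ran Q$ in the same way. Let $v_i:H_\cB\to W_\cB$ be the $i$-th column of $P$, and $u_i:W_\cC\to H_\cC$ the $i$-th row of $Q$. Between the ranges of $Q$ and $P$, the operator $PQ$ equals $\sum_iv_i\otimes u_i$. It therefore factors as
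\begin{align}
H_\cB\otimes W_\cC\xrightarrow{\ v\ }R\otimes W_\cB\otimes W_\cC\xrightarrow{\ u\ }W_\cB\otimes H_\cC\,,
\end{align}
where $v$ is the column with entries $v_i$ and $u$ is the row with entries $u_i$.

The range projection $Q'$ of $v$ is a $d\times d$ matrix over $\cB':=P(M_d\otimes\cB)P$, and the support projection $P'$ of $u$ is a $d\times d$ matrix over $\cC':=Q(M_d\otimes\cC)Q$. By polar decomposition they are equivalent to projections in $\cB$ and $\cC$. So for the traces inherited from $\Tr$, both have trace at most $1$, and $\rank(PQ)\le\rank(P'Q')$. To turn $\cB'$ and $\cC'$ into registers we divide each of their traces by $t$. This divides the traces of $P'$ and $Q'$ by $t$ and the rank of $P'Q'$ by $t^2$. Hence $r(t)\le t^2r(1/t)$, as claimed.
\end{proof}

We now show that on each forbidden interval $\delta$ is bounded below by a positive continuous function. On $(\kappa_0,\kappa_1)=(0,1/d)$, Lemma~\ref{lem_rank} gives $\delta(t)\ge t(1-dt)$. If the claim holds on $(\kappa_{k-1},\kappa_k)$, then by~\eqref{eq_reflect} it holds on $(d-\kappa_k,d-\kappa_{k-1})$, and then on the interval of reciprocals, which is $(\kappa_k,\kappa_{k+1})$. This covers all forbidden intervals. Note also that $\delta(t)\le\min\{t,d-t\}$ by~\eqref{eq_reflect}.

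Let $I$ be a forbidden interval. If $t_\infty\in I$, then Proposition~\ref{prop_criterion} at a point slightly below $t_\infty$ shows that $\gamma$ is finite beyond $t_\infty$, a contradiction. So either $\gamma=-\infty$ on $I$, or the proposition applies at every point of $I$. In both cases $\gamma$ is constant on $I$. \qed

\subsection{Proof of Theorem~\ref{thm_real}}\label{sec_pfReal}
For $m=1$ take $L=\ee^{f_1}$. For $m\ge2$ we consider matrices of the form
\begin{align}\label{eq_ansatz}
L_\lambda:=UD_\lambda V\qquad\text{with}\qquad D_\lambda:=\sum_{j=1}^m\lambda_j\Pi_j\,,\qquad\lambda\in(\C\setminus\{0\})^m\,.
\end{align}
Here the $\Pi_j$ are mutually orthogonal projections such that $E_j:=\Pi_1+\dots+\Pi_j$ has trace $t_j$, and $E_0:=0$. We call $(U,V)$ \emph{transversal at $j$} if
\begin{align}\label{eq_transversal}
(E_jV)^{(1)}(UE_j)^{(2)}:\ \ran E_j^{(2)}\to\ran E_j^{(1)}\quad\text{is invertible.}
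\end{align}
Transversality will produce a jump at $t_j$. To exclude all other jumps, we make $L_\lambda$ act as a flip on certain subspaces.

\paragraph{Step 1: transversal pairs.} Choose a space $A_0$ of dimension $a_0$ such that all $a_0t_j$ are integers, and choose the $\Pi_j$ on $H:=R\otimes A_0$. With $b=a_0t_j$, the operator $E_jV$ is an arbitrary row of $b\times a_0$ matrices $v_i$, and $UE_j$ is an arbitrary column of $a_0\times b$ matrices $u_i$. The map in~\eqref{eq_transversal} is $\sum_iv_i\otimes u_i$. By Theorem~\ref{thm_GLS} its determinant is a nonzero polynomial in $(U,V)$. Hence some invertible pair $(U_0,V_0)$ is transversal at every $j$. Define the subspaces
\begin{align}
\alpha_j:=\ker(E_{j-1}V_0)\qquad\text{and}\qquad\beta_j:=\ran(U_0E_j)
\end{align}
of $H$. Their traces are $d-t_{j-1}$ and $t_j$.

\paragraph{Step 2: inserting flips.} Enlarge the register to $A:=A_0\otimes H\otimes H$, so that $R\otimes A=H\otimes H\otimes H$. The operators $\Pi_j,E_j,U_0,V_0$ act on the first copy of $H$, which contains the memory. Let $S$ exchange the first two copies. Choose orthonormal vectors $|1\rangle,\dots,|m\rangle\in H$ and put
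\begin{align}
\Psi_j:=\alpha_j\otimes\beta_j\otimes|j\rangle\qquad\text{and}\qquad\Psi:=\Psi_1\oplus\dots\oplus\Psi_m\,.
\end{align}
Since $\dim\Psi_j\le(\dim H)^2\le\dim\ran\Pi_j$, there is an injective linear map $\theta$ on $\Psi$ with $\theta\Psi_j\subset\ran\Pi_j$. Let $\cZ$ be the affine space of pairs $(U,V)$ of operators on $R\otimes A$ that satisfy $V=\theta$ and $U\theta=S$ on $\Psi$. For such a pair and every $\lambda$,
\begin{align}\label{eq_flip}
L_\lambda=\lambda_jS\qquad\text{on }\Psi_j\,.
\end{align}

We claim that $\cZ$ contains an invertible pair that is transversal at every index. Each of these conditions is the nonvanishing of a polynomial on $\cZ$, so it suffices to satisfy them one at a time. Invertibility is possible because the constraints prescribe injective maps on subspaces.

For transversality at $i$, fix any $(\hat U,\hat V)\in\cZ$ and split $\Psi=\Psi_{\le i}\oplus\Psi_{>i}$ according to the index. Both $E_iV_0$ and $E_i\hat V$ vanish on $\Psi_{>i}$, and $E_i\hat V$ is injective on $\Psi_{\le i}$. Let $V_\eps:=V_0+\eps\hat V$. For all but finitely many $\eps$, the map $E_iV_\eps$ is injective on $\Psi_{\le i}$ and $(U_0,V_\eps)$ is transversal at $i$. Fix such an $\eps$. For $j\le i$ we also have $S\Psi_j=\beta_j\otimes\alpha_j\otimes|j\rangle\subset\ran(U_0E_i)$. Hence there are automorphisms $T,T'$ of $\ran E_i$ with
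\begin{align}
TE_iV_\eps=\theta\qquad\text{and}\qquad U_0T'\theta=S\qquad\text{on }\Psi_{\le i}\,.
\end{align}
The pair $U:=U_0T'E_i+\hat U(1-E_i)$, $V:=TE_iV_\eps+(1-E_i)\hat V$ belongs to $\cZ$. It is transversal at $i$, since its map~\eqref{eq_transversal} is that of $(U_0,V_\eps)$ multiplied by $T^{(1)}$ and $T'^{(2)}$. This proves the claim, and we fix a pair $(U,V)$ as in the claim.

\paragraph{Step 3: no jumps between the $t_j$.} Let $t_{j-1}<t<t_j$, and let $P,Q$ be projections of trace $t$ such that $P,L_\lambda,Q$ are independent. By~\eqref{eq_proj}, the projections $x:=\alpha_j\wedge Q$ and $y:=\beta_j\wedge(1-P)$ have traces at least $t-t_{j-1}$ and $t_j-t$. Each acts on $H$ and on one outside register. Indicating by a subscript the copy of $H$ that is used, put
\begin{align}
e:=x_1\,y_2\,|j\rangle\langle j|_3\,.
\end{align}
This projection lies below both $Q$ and $\Psi_j$. By~\eqref{eq_flip}, $L_\lambda e=\lambda_j\,y_1x_2|j\rangle\langle j|_3\,S$, and therefore $PL_\lambda e=0$. We obtain
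\begin{align}
\rank(PL_\lambda Q)\le t-\Tr e\le t-\frac{(t-t_{j-1})(t_j-t)}{d\,\dim H}\,.
\end{align}
By Proposition~\ref{prop_criterion} with $k=1$, the spectrum of $L_\lambda$ has a constant value $g_j(\lambda)$ on $(t_{j-1},t_j)$.

\paragraph{Step 4: locating the exponents.} This step is a standard invariant cone argument, compare~\cite{Ruelle}. Put $W_i:=V^{(i)}U^{(i+1)}$, so that
\begin{align}
G_n=U^{(1)}Z_nV^{(n)}\qquad\text{with}\qquad Z_n:=D_\lambda^{(1)}W_1D_\lambda^{(2)}\cdots W_{n-1}D_\lambda^{(n)}\,.
\end{align}
Let $1\le j<m$, $E:=E_j$, and $F:=1-E$. Transversality says that $W_i\ran E^{(i+1)}$ meets $\ran F^{(i)}$ trivially. Hence there is $c\ge1$, independent of $i,j,n,\lambda$, such that $\norm{W_i^{\pm1}}\le c$ and
\begin{align}
\norm{E^{(i)}W_i\xi}&\ge\norm\xi/c&&\text{for }\xi\in\ran E^{(i+1)}\,,\label{eq_forward}\\
\norm{F^{(i+1)}W_i^{-1}\xi}&\ge\norm\xi/c&&\text{for }\xi\in\ran F^{(i)}\,.\label{eq_backward}
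\end{align}
We restrict $\lambda$ to the open set $\mathcal O$ on which $|\lambda_j|>8c^4|\lambda_{j+1}|>0$ for all $j<m$.

Suppose $\norm{F^{(i+1)}\xi}\le\frac1{2c^2}\norm{E^{(i+1)}\xi}$. Then $\xi':=D_\lambda^{(i)}W_i\xi$ satisfies
\begin{align}\label{eq_cone}
\norm{E^{(i)}\xi'}\ge\frac{|\lambda_j|}{2c}\norm{E^{(i+1)}\xi}\qquad\text{and}\qquad\norm{F^{(i)}\xi'}\le2c|\lambda_{j+1}|\norm{E^{(i+1)}\xi}\le\frac1{2c^2}\norm{E^{(i)}\xi'}\,.
\end{align}
This can be iterated to control $Z_n$ on $\ran E^{(n)}$. Using~\eqref{eq_backward}, the same argument controls $Z_n^{-1}$ on $\ran F^{(1)}$, with $E$ and $F$ exchanged and $(\lambda_j,\lambda_{j+1})$ replaced by $(\lambda_{j+1}^{-1},\lambda_j^{-1})$. As a block matrix from $E^{(n)}\oplus F^{(n)}$ to $E^{(1)}\oplus F^{(1)}$, the operator $Z_n$ thus has an invertible upper left block $B_n$, and it factors as
\begin{align}
Z_n=\begin{pmatrix}1&0\\b&1\end{pmatrix}\begin{pmatrix}B_n&0\\0&C_n\end{pmatrix}\begin{pmatrix}1&b'\\0&1\end{pmatrix}.
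\end{align}
The first column of $Z_n$ is $(B_n,bB_n)$, and the second column of $Z_n^{-1}$ is $(-b'C_n^{-1},C_n^{-1})$. The two iterations therefore give
\begin{align}
\norm b,\norm{b'}\le1\,,\qquad\norm{B_n^{-1}}^{-1}\ge\Big(\frac{|\lambda_j|}{2c}\Big)^n>(2c|\lambda_{j+1}|)^n\ge\norm{C_n}\,.
\end{align}
Up to factors independent of $n$, the singular values of $G_n$ with index below $t_j$ are thus those of $B_n$, and the others are those of $C_n$. Together with $\norm{Z_n}\le(c|\lambda_1|)^n$ and $\norm{Z_n^{-1}}\le(c/|\lambda_m|)^n$ this yields
\begin{align}\label{eq_approx}
\big|g_j(\lambda)-\log|\lambda_j|\big|\le\log(2c)\qquad\text{for }j=1,\dots,m\,.
\end{align}
It also shows that $\Gamma(t_j)=\lim_nn^{-1}(\dim A)^{-n}\log|\det B_n|$ for $j<m$. Since $\det B_n$ is a polynomial in $\lambda$ without zeros in $\mathcal O$, these functions are harmonic on $\mathcal O$. They are locally uniformly bounded, so their limit is continuous. The function $\Gamma(d)=\Tr\log|L_\lambda|$ is continuous as well. Hence each $g_j=(\Gamma(t_j)-\Gamma(t_{j-1}))/(t_j-t_{j-1})$ is continuous on $\mathcal O$.

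\paragraph{Step 5: exact values.} For $y$ in the cube $[-\log(2c),\log(2c)]^m$ put $\lambda_j(y):=\ee^{Nf_j+y_j}$, where the integer $N$ is so large that $\lambda(y)\in\mathcal O$ throughout the cube. By~\eqref{eq_approx}, the continuous map $y\mapsto Nf+y-g(\lambda(y))$ sends the cube into itself. Brouwer's fixed point theorem gives a $\lambda$ with $g_j(\lambda)=Nf_j$ for all $j$.

It remains to divide the exponents by $N$. On $R\otimes A\otimes\C^N$ let
\begin{align}
L:=L_\lambda\otimes|1\rangle\langle1|+1\otimes(1-|1\rangle\langle1|)\,.
\end{align}
The singular value distribution of a product of $n$ copies of $L$ is the mixture of those of products of $k$ copies of $L_\lambda$, where $k$ is binomial with parameters $n$ and $1/N$. By the law of large numbers, $L$ has the exponent $f_j$ on $(t_{j-1},t_j)$. \qed

\subsection{Comparison with existing results}
Let $u$ be the unitary that implements the shift in the crossed product $\cA^{\otimes\mathbb Z}\rtimes\mathbb Z$. Then $(Lu)^n=G_nu^n$. The existence of the spectrum is therefore contained in the theorem of Haagerup and Schultz~\cite{HS}, which identifies the distribution of $\ee^\gamma$ with the radial part of the Brown measure of $Lu$. Bowen, Hayes and Lin~\cite{BHL} treat general cocycles with values in a von Neumann algebra. For freely independent factors, Kargin~\cite{Kargin} computed the spectrum, which can be continuous. These works do not restrict multiplicities in terms of $d$, and we know of no earlier form of Theorems~\ref{thm_rigid} and~\ref{thm_real}.

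The set $\Sigma_d$ itself is known. It arises from the dimension vectors of the indecomposable representations of the Kronecker quiver with $d$ arrows~\cite{Kac}, and the two operations in~\eqref{eq_reflect} correspond to the castling transform~\cite{SK} and to duality. Gesmundo, Lysikov and Steffan~\cite{GLS} used castling to find the maximal rank of $\sum_iv_i\otimes u_i$ for square matrices of this form. Lemma~\ref{lem_rank} adapts their upper bound to tracial algebras. The additional ingredients here are Proposition~\ref{prop_criterion}, which passes from ranks to growth rates even when $L$ is invertible, and the flip construction, which removes all unwanted jumps.

Fractional normalized ranks are familiar from the index of quantum cellular automata and matrix product unitaries~\cite{GNVW,CPSV}, and from its extension to non-invertible symmetries~\cite{Inamura}. Those results concern exact ranks of special tensors. The shape of $\Sigma_d$ also resembles the set of values of the Jones index~\cite{Jones}, although subfactors play no role in our proofs.

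\section{Examples}\label{sec_examples}
\subsection{The Heisenberg chain}\label{sec_heis}
Let $d=2$, $\cA=M_2$, and $L=z+S$, where $S$ is the flip on $\C^2\otimes\C^2$. Write $\ell_j:=\log|z-j|$.

\begin{theorem}\label{thm_heis}
Let $z\ne1$ satisfy $k\le2\re z\le k+1$ for an integer $k\ge0$. If $k=0$, the only exponent is $\frac34\ell_{-1}+\frac14\ell_1$. If $k\ge1$, the exponents and their multiplicities are
\begin{align*}
g_1&=\frac{k+3}{2(k+2)}\ell_{-1}+\frac k{2(k+1)}\ell_0+\frac1{2(k+1)(k+2)}\ell_{k+1}\,,&&\frac{k+2}{k+1}\,,\\
g_2&=\ell_{-1}-\frac{2k+1}{2k(k+1)}\ell_0+\frac{k+1}{2k}\ell_k-\frac k{2(k+1)}\ell_{k+1}\,,&&\frac1{k(k+1)}\,,\\
g_3&=\ell_{-1}-\frac{k+1}{2k}\ell_0+\frac k{2(k-1)}\ell_1-\frac1{2k(k-1)}\ell_k\,,&&\frac{k-1}k\,,
\end{align*}
where $g_3$ is absent for $k=1$. They satisfy $g_1\ge g_2\ge g_3$, with strict inequalities if $k<2\re z<k+1$.
\end{theorem}

Since $(-z+S)(z+S)=1-z^2$, inverting the product and reversing the order of the registers gives
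\begin{align}\label{eq_inverse}
\gamma_{-z}(t)=\log|1-z^2|-\gamma_z(2-t)\qquad\text{for almost all }t\,,
\end{align}
where the subscript indicates the parameter. So the theorem determines the spectrum for all $z\ne\pm1$. For $k\ge1$ and $k<2\re z<k+1$ there is a jump at $\frac{k+2}{k+1}$, and for $-z$ there is one at $\frac k{k+1}$. Hence every point of the two discrete series in $(0,2)$ occurs as a jump. The remaining point $1$ appears in this family only as their limit. With a qubit register it is attained by $L=\mathrm{diag}(2,1)\otimes1$.

The proof uses larger memories with the same register $A=\C^2$. For $L$ on $R\otimes A$ and $K$ on $R'\otimes A$, let $L\boxtimes K$ be the product $LK$ on $R\otimes R'\otimes A$, with memory $R\otimes R'$. Then $G_n(L\boxtimes K)=G_n(L)G_n(K)$. We call a matrix \emph{flat} if it is invertible and its spectrum is constant. A change of basis of the memory does not affect the spectrum.

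\begin{lemma}\label{lem_rules}
Let $L$ and $K$ be invertible.
\begin{enumerate}
\item If $R_0\subset R$ and $L$ preserves $R_0\otimes A$, then the exponents of $L$ are those of the restriction together with those of the quotient, and multiplicities add.
\item If $K$ is flat with exponent $g$, then the spectra of $L\boxtimes K$ and $K\boxtimes L$ arise from that of $L$ by adding $g$ to all exponents and multiplying all multiplicities by $\dim R'$.
\item If $L\boxtimes K$ is flat, then $L$ and $K$ are flat.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is classical for random matrices~\cite{FKifer}. Multiply the off-diagonal block of the triangular matrix $L$ by $\eps\in\C$ to obtain $L_\eps$. For $\eps\ne0$ this is a change of basis, so $\Gamma_L(t)\le\frac1n\Lambda_t(G_n(L_\eps))$. Letting $\eps\to0$ and then $n\to\infty$ gives $\Gamma_L\le\Gamma_{L_0}$. Conversely, each exterior power of $G_n(L_0)$ is the average over $|\eps|=1$ of the same exterior power of $G_n(L_\eps)$, and $G_n(L_\eps)$ is then unitarily equivalent to $G_n(L)$. Comparing norms gives $\Lambda_t(G_n(L_0))\le\Lambda_t(G_n(L))$. Thus $L$ has the spectrum of the direct sum $L_0$.

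For the second statement, flatness gives $\Lambda_t(G_n(K)^{\pm1})=\pm ntg+o(n)$. Now apply~\eqref{eq_horn} to multiplication by $G_n(K)$ and by its inverse.

For the third, note that the average of the spectrum is additive under $\boxtimes$, and that it equals $\gamma_{\max}$ exactly for flat matrices. It thus suffices to show $\gamma_{\max}(L\boxtimes K)\ge\gamma_{\max}(L)+\gamma_{\max}(K)$. Let $g<\gamma_{\max}(K)$, and let $e_n$ be the spectral projection of $\omega_n(K)$ for $[0,\ee^{2ng})$. By Lemma~\ref{lem_FK}, $\tau(e_n)\to0$. With $G:=G_n(L)$ we have
\begin{align}
\omega_n(L\boxtimes K)=\tr_RG\,\omega_n(K)\,G^\dagger\ge\ee^{2ng}\big(\omega_n(L)-\tr_RGe_nG^\dagger\big)\,.
\end{align}
The last term has rank $o(1)$, so Lemma~\ref{lem_FK} gives $\gamma_{\max}(L\boxtimes K)\ge g+\gamma_{\max}(L)$.
\end{proof}

Let $\cP_i$ be the space of homogeneous polynomials of degree $i$ in $x=(x_1,x_2)$, with an $\mathrm{SU}(2)$-invariant inner product. Identify $A$ with the linear forms in $\xi=(\xi_1,\xi_2)$. The operator $\Omega_x:=\sum_{b,c}x_c\partial_{x_b}\otimes\xi_b\partial_{\xi_c}$ acts as $i$ and $-1$ on the two orthogonal summands of $\cP_i\otimes A\cong\cP_{i+1}\oplus\cP_{i-1}$. For complex $p,q$ such that $h=p-q$ is a positive integer, define
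\begin{align}
[p,q]:=q+1+\Omega_x\qquad\text{with the $h$-dimensional memory }\cP_{h-1}\,.
\end{align}
This operator is normal, and its eigenvalues $p$ and $q$ occur $h+1$ and $h-1$ times. In particular $[p,p-1]$ is the scalar $p$, and $[z+1,z-1]=z+S$. If $[p,q]$ is invertible, the average of its spectrum is
\begin{align}
\mu(p,q):=\frac{h+1}{2h}\log|p|+\frac{h-1}{2h}\log|q|\,,
\end{align}
where the second term is omitted for $h=1$. The next lemma is a known fusion rule~\cite{KRS,CP}. We include a proof in our normalization.

\begin{lemma}\label{lem_fusion}
Let $p-r-1$ and $r-q$ be positive integers. In a suitable basis of the memory, $[p,r]\boxtimes[p-1,q]$ is block triangular with diagonal blocks $p\,[r,q]$ and $[p-1,r]\boxtimes[p,q]$.
\end{lemma}
\begin{proof}
Put $i:=p-r-1$ and $j:=p-q-2\ge i$, and use variables $x$ and $y$ for the two memories $\cP_i$ and $\cP_j$. Let $J:=y\cdot\partial_x$ and $J':=x\cdot\partial_y$. The coefficient of $\xi_b\partial_{\xi_c}$ in $M:=(r+1+\Omega_x)(q+1+\Omega_y)$ is
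\begin{align}
M_{bc}=(r+1)(q+1)\delta_{bc}+(q+1)x_c\partial_{x_b}+(r+1)y_c\partial_{y_b}+y_cJ'\partial_{x_b}\,.
\end{align}
Since $JJ'-J'J=y\cdot\partial_y-x\cdot\partial_x$, we find on $\cP_i\otimes\cP_j$ that
\begin{align}
JM_{bc}-M_{bc}J=(q-r+j-i+1)\,y_c\partial_{x_b}=0\,.
\end{align}
By the Clebsch--Gordan decomposition, $J:\cP_i\otimes\cP_j\to\cP_{i-1}\otimes\cP_{j+1}$ is onto. Its kernel consists of the polynomials $\Delta^if(y)$ with $\Delta:=x_1y_2-x_2y_1$ and $f\in\cP_{j-i}$. So this kernel is invariant, and the quotient is $[p-1,r]\boxtimes[p,q]$.

To identify the restriction, write $M(\Delta^if(y,\xi))=\Delta^if'(y,\xi)$ and substitute $x=\xi$. After this substitution, $\Omega_x\phi$ equals $i\phi$ for every $\phi$ of degree $i$ in $x$ and degree one in $\xi$, and $\Omega_y(\Delta^if)$ equals $\Delta^i\Omega_yf$. Hence $f'=(r+1+i)(q+1+\Omega_y)f=p\,[r,q]f$.
\end{proof}

\begin{lemma}\label{lem_flat}
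If $p-q\ge2$ and $|\re(p+q)|\le1$, then $[p,q]$ is flat with exponent $\mu(p,q)$.
\end{lemma}
\begin{proof}
Fix an integer $h\ge2$. First take $p-q=h+1$ and $\re(p+q)=0$, so that $q=-\bar p$. By Lemma~\ref{lem_fusion}, the diagonal blocks of $[p,q+1]\boxtimes[p-1,q]$ are the scalar $p(q+1)$ and $[p-1,q+1]\boxtimes[p,q]$. Each is $|p(p-1)|$ times a unitary. By Lemma~\ref{lem_rules}, both $[p,q+1]$ and $[p-1,q]$ are flat. This proves the claim for memory dimension $h$ on the two boundary lines of the strip.

Now let $p-q=h$ and regard $\Gamma(1)-\mu(p,q)$ as a function of $p+q$. It is nonnegative and vanishes exactly when $[p,q]$ is flat. The function $\Lambda_1(G_n)$ is a positive multiple of the logarithm of the norm of an exterior power of $G_n$, and so it is subharmonic. Along $n=2^j$ the limit~\eqref{eq_Gamma} is decreasing, so $\Gamma(1)$ is subharmonic too. The function $\mu$ is harmonic near the closed strip. Finally, $\Gamma(1)-\mu\le\log\max\{|p|,|q|\}-\mu$ tends to zero at infinity. The maximum principle completes the proof.
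\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_heis}]
The case $k=0$ is Lemma~\ref{lem_flat}. For $k\ge1$, Lemma~\ref{lem_fusion} gives the diagonal blocks
\begin{align}
[z+1,z-1]\boxtimes[z,z-k-1]&:&&z\,[z+1,z-k-1]\,,&&(z+1)\,[z-1,z-k-1]\,,\label{eq_fus1}\\
[z,z-k]\boxtimes[z-1,z-k-1]&:&&z(z-k)\,,&&[z-1,z-k]\boxtimes[z,z-k-1]\,.\label{eq_fus2}
\end{align}
For $k=1$, the product in~\eqref{eq_fus2} is the scalar $z(z-1)$ and the last block is absent. All operators here are invertible. Apart from $[z+1,z-1]$ and $[z-1,z-k-1]$, each bracket is a scalar or is flat by Lemma~\ref{lem_flat}.

By Lemma~\ref{lem_rules} and~\eqref{eq_fus2}, the matrix $[z-1,z-k-1]$ has the exponent $\ell_0+\ell_k-\mu(z,z-k)$ with multiplicity $1/k$, and the exponent $\mu(z-1,z-k)+\mu(z,z-k-1)-\mu(z,z-k)$ with multiplicity $(k^2-1)/k$. Inserting this in~\eqref{eq_fus1} and removing the flat factor of dimension $k+1$, we obtain the stated multiplicities and
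\begin{align*}
g_1&=\ell_0+\mu(z+1,z-k-1)-\mu(z,z-k-1)\,,\\
g_2&=\ell_{-1}+\ell_0+\ell_k-\mu(z,z-k)-\mu(z,z-k-1)\,,\\
g_3&=\ell_{-1}+\mu(z-1,z-k)-\mu(z,z-k)\,.
\end{align*}
These expand to the formulas in the theorem.

It remains to order them. Let $s:=2\re z$. If $s$ is an integer, then $\ell_j=\ell_{s-j}$. Substitution shows that $g_1=g_2$ for $s=k$ and $g_2=g_3$ for $s=k+1$. On the respective opposite boundary line, each of $g_1-g_2$ and $g_2-g_3$ equals
\begin{align}
\frac s2\Big(\frac{\ell_0-\ell_1}{s-1}-\frac{\ell_{-1}-\ell_0}{s+1}\Big)\,.
\end{align}
This is positive by strict concavity of the logarithm, since $|z|^2-|z-1|^2=s-1$ and $|z+1|^2-|z|^2=s+1$. Both differences are harmonic in the open strip and vanish at infinity. Their only possible boundary singularity is $z=1$, where they then tend to $+\infty$. By the minimum principle they are positive in the open strip.
\end{proof}

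\subsection{Infinitely many exponents}
\begin{example}
There is a non-invertible $2\times2$ matrix over the hyperfinite $\mathrm{II}_1$ factor with infinitely many distinct finite exponents. Let $\cA_0$ be the norm closure of an increasing union of the algebras $M_{k!}$ inside this factor. Choose increasing projections $E_k\in M_2\otimes M_{(k+1)!}$ of trace $k/(k+1)$, with $E_0=0$. For each $k\ge1$, consider the invertible pairs $(U,V)$ in $M_2\otimes\cA_0$ that satisfy~\eqref{eq_forward} for $E=E_k$ and some constant. They form an open set, which is dense by the argument in Step~1 of Section~\ref{sec_pfReal}. By Baire's theorem one pair works for all $k$, with constants $c_k\ge\max\{1,\norm U\norm V\}$.

Choose $0<\lambda_k\le\ee^{-k}$ with $\lambda_k>8c_k^4\lambda_{k+1}$, and put $L:=U\sum_{k\ge1}\lambda_k(E_k-E_{k-1})V$. Iterating~\eqref{eq_cone} shows that $\gamma$ is finite on $(0,\frac k{k+1})$ for every $k$. On the other hand, $\int_0^t\gamma\le\Lambda_t(L)\to-\infty$ as $t\uparrow1$, because $\sum_k\frac{\log\lambda_k}{k(k+1)}=-\infty$. So $\gamma$ is finite and unbounded on $(0,1)$.
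\end{example}

\section{Connections between Lyapunov exponents and entropy}\label{sec_entropy}
Let $L\in M_d\otimes M_a$ be invertible. Iterating the completely positive map $X\mapsto L(X\otimes1)L^\dagger$ on the input $1_R$ and discarding the memory produces $\omega_n$. For~\eqref{eq_classical} this is, up to normalization, the process in~\cite[Section~5.1]{SFR}. If $\pi$ denotes the maximally mixed state of one register, Lemma~\ref{lem_FK} gives
\begin{align}
\lim_{n\to\infty}\frac1nD\big(\pi^{\otimes n}\,\big\|\,a^{-n}\omega_n\big)=-2\gamma_{\max}\,.
\end{align}
So the maximal exponent remains a relative entropy rate. The convex upper bound of~\cite[Proposition~3.6]{SFR} also remains valid. For matrix algebras it can be derived from the chain rule for the measured relative entropy of Fang, Fawzi and Fawzi~\cite[Lemma~2]{FFF}. We give a direct proof.

\begin{proposition}\label{prop_bound}
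For every register $\cA$ and every invertible $L\in M_d\otimes\cA$,
\begin{align}\label{eq_bound}
2\gamma_{\max}\le\max_X\ \tau\log\tr_R(XLL^\dagger)\,,
\end{align}
where $X$ ranges over the density matrices on $R$.
\end{proposition}
\begin{proof}
Let $X_*$ be a maximizer and $w:=(\tr_RX_*LL^\dagger)^{-1}$. First-order optimality gives $\tau(w\tr_RXLL^\dagger)\le1$ for all density matrices $X$. This means that the completely positive map $\Phi(Y):=(\mathrm{id}\otimes\tau)(w^{1/2}LYL^\dagger w^{1/2})$ on $M_d$ satisfies $\Phi(1)\le1$. By the multiplicativity of the determinant and Jensen's inequality,
\begin{align}
\tau\log\omega_n+n\,\tau\log w\le\log\tau(w^{\otimes n}\omega_n)=\log\tr\Phi^n(1)\le\log d\,.
\end{align}
Divide by $n$ and apply Lemma~\ref{lem_FK}.
\end{proof}

For commuting entries, \cite[Corollary~3.4]{SFR} restricts the maximum in~\eqref{eq_bound} to $X$ of rank one.\footnote{We discuss only the upper bounds of~\cite{SFR}. The lower bound on $\gamma_d$ in the arXiv version does not hold as stated. In the example with Haar distributed eigenvectors it yields $\gamma_1=\gamma_2\approx1.18$ for matrices of determinant $5$, whereas $\gamma_1+\gamma_2=\log5$.} This refinement fails for quantum registers.

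\begin{example}
Let $L=-1+\mathrm iy+S$ with real $y\ne0$. By Theorem~\ref{thm_heis} and~\eqref{eq_inverse}, $2\gamma_{\max}=\log(1+y^2)$, and this exponent has multiplicity $\frac12$. A direct computation gives $\tr_R(XLL^\dagger)=y^2+2(1-X)$. Hence~\eqref{eq_bound} is an equality, with the maximally mixed state as maximizer. Every $X$ of rank one gives the strictly smaller value $\frac12\log\big((1+y^2)^2-1\big)$.
\end{example}

\appendix
\section{Existence of the Lyapunov spectrum}\label{app_limit}
By~\eqref{eq_horn}, the sequence $\Lambda_t(G_n)$ is subadditive, so the limit~\eqref{eq_Gamma} exists in $[-\infty,\infty)$. The functions $t\mapsto\frac1n\Lambda_t(G_n)$ are concave, vanish at $0$, and are at most $t\log\norm L$. Hence $\Gamma$ is finite, concave and continuous on $[0,t_\infty)$. When concave functions converge pointwise, their one-sided derivatives converge wherever the limit is differentiable. Thus $\frac1n\log\sigma_t(G_n)\to\Gamma'(t)$ for all but countably many $t<t_\infty$, and $\Gamma(t)=\int_0^t\gamma$ on this range. For $t>t_\infty$ we have $\frac1n\log\sigma_t(G_n)\le\frac1{nt}\Lambda_t(G_n)\to-\infty$. \qed

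\paragraph{Correction to the abstract.} Its last sentence says that every point of $\Sigma_2$ appears for the Heisenberg chain. What Section~\ref{sec_heis} proves is that every point of $\Sigma_2\cap(0,2)$ other than $1$ occurs as a jump for some $z$. The point $1$ is only a limit of such jumps.

\end{document}
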